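# Exact Pareto stationarity for nonsmooth multiobjective problems with equilibrium constraints and piecewise concave derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider multiplier rules, in terms of upper convexificators, for nonsmooth multiobjective optimization problems with equilibrium constraints. Ansari Ardali, Zeinali and Shirdel stated such a rule for data with sublinear derivatives. We show that it fails, and that the appropriate hypothesis is of the opposite kind. Suppose that the objectives are locally Lipschitz and directionally differentiable, the Dini derivatives of the objectives and inequality constraints are Lipschitz and piecewise concave along lines, and the equality and equilibrium functions have piecewise linear directional derivatives. Then, under the corresponding generalized Abadie condition, a Pareto optimal solution is S-stationary, or M-stationary in a refined sense, with all objective multipliers positive, for every choice of upper convexificators. The Guignard condition suffices for objectives with concave derivative. No closedness or calmness assumption is made. Among semialgebraic or sublinear derivatives, none of the three function classes can be enlarged to a class stable under linear substitutions and linear perturbations. For semialgebraic derivatives, piecewise concavity means that the Hessian is negative semidefinite almost everywhere, and the multipliers can then be bounded independently of the convexificators.

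**Keywords:** Equilibrium Constraints, Pareto Optimality, Upper Convexificator, Piecewise Concavity, M-stationarity

**2020 MSC:** 90C29, 90C33, 90C46, 49J52

## 1 Introduction

The subject of this paper is the multiobjective optimization problem with equilibrium constraints (MOMPEC)

$$\min\ c(z)=(c_1(z),\dots,c_r(z))\quad\text{s.t. } z\in\Omega, \tag{1.1}$$

where

$$\Omega:=\{z\in\mathbb R^n\mid a(z)\le0,\ b(z)=0,\ A(z)\ge0,\ B(z)\ge0,\ \langle A(z),B(z)\rangle=0\}.$$

The maps $c,a,b,A,B$ take values in $\mathbb R^r,\mathbb R^p,\mathbb R^q,\mathbb R^m,\mathbb R^m$ and may be nonsmooth.

For smooth data, Guignard type conditions are enough to produce multipliers. Maeda [20] obtained positive multipliers for all objectives of an ordinary multiobjective program, and Zhang et al. [24, 25] treated (1.1). For $r=1$, Flegel and Kanzow [9] proved M-stationarity under a tailored Guignard condition; see also [14]. Benko and Gfrerer [5] and Harder [15] refined this conclusion.

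Positive multipliers for nonsmooth programs are studied in [12, 13, 19], and convexificator rules for equilibrium constraints in [2, 10]. Here the Farkas lemma is not available, because the cone generated by the subdifferentials need not be closed. The general nonsmooth rules known to us under Abadie or Guignard conditions therefore assume such a cone to be closed, or keep its closure in the conclusion. Other approaches use a condition of Mangasarian–Fromovitz type [7], calmness [4], or asymptotic regularity [21].

Ansari Ardali, Zeinali and Shirdel [1, Theorem 3.8] state a rule for (1.1) with no assumption of this sort. They assert S-stationarity with positive objective multipliers under a generalized Guignard condition, when the relevant Dini derivatives are sublinear and one objective has a linear derivative. Example 3.4 below shows that this statement is false. This leaves the question of which nonsmooth data do admit such a rule.

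We answer this question as follows.

- Theorem 3.8 proves the rule, for all upper convexificators, when the objectives and inequality constraints have piecewise concave derivatives and the remaining constraints have piecewise linear ones. A Lipschitz, directionally differentiable objective receives a positive multiplier under the Abadie inclusion, or under the Guignard inclusion if its derivative is concave. Each equality needs one multiplier instead of two, and the A-stationarity of [1, Theorem 3.10] is replaced by a refined M-stationarity.
- Theorem 3.7 shows that, for such data, the rule is equivalent to the absence of linearized descent directions. Theorem 3.10 bounds the multipliers when the derivatives are also definable, for instance semialgebraic.
- Theorem 3.11 shows that every definable or sublinear function outside our classes yields a counterexample, after a linear substitution and a linear perturbation.

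Our hypotheses admit many nonconvex derivatives excluded in [1]. They also exclude some sublinear derivatives admitted there, and Theorem 3.11 explains why they must. The favorable role of concave constraints in the smooth case goes back to Arrow, Hurwicz and Uzawa [3]. We claim no novelty for smooth data.

Section 2 collects the tools and studies piecewise concave functions. Section 3 contains the optimality conditions and the proof of their sharpness. Section 4 concludes.

## 2 Preliminaries

We write $\operatorname{co}$ and $\operatorname{cl}$ for the convex hull and the closure, $[t]_+=\max\{t,0\}$, and $\sigma(C;d)=\sup_{\xi\in C}\langle\xi,d\rangle$. Standard facts of convex analysis are taken from [22]. For $z\in Q\subseteq\mathbb R^n$ we use three cones.

- The contingent cone $\mathcal T(Q,z)$ consists of the limits of $(z_\nu-z)/\tau_\nu$ with $z_\nu\in Q$ and $\tau_\nu\downarrow0$.
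- The cone of attainable directions $\mathcal A(Q,z)$ consists of the limits $\lim_{\tau\downarrow0}(x(\tau)-z)/\tau$ with $x(\tau)\in Q$ for all small $\tau>0$.
- The cone of feasible directions $\mathcal D(Q,z)$ consists of all $d$ with $z+\tau d\in Q$ for all small $\tau>0$.

The lower Dini derivative of $\Phi$ is

$$\Phi^-(z;d)=\liminf_{\tau\downarrow0}\frac{\Phi(z+\tau d)-\Phi(z)}{\tau}.$$

The upper limit is denoted by $\Phi^+(z;d)$, and the limit, when it exists, by $\Phi'(z;d)$. An *upper convexificator* [16] of $\Phi$ at $z$ is a closed, possibly unbounded, set $\partial^*\Phi(z)$ with $\Phi^-(z;\cdot)\le\sigma(\partial^*\Phi(z);\cdot)$.

Let $\mathcal H_n$ be the set of Lipschitz, positively homogeneous functions $\mathbb R^n\to\mathbb R$. It contains $\Phi^-(z;\cdot)$ whenever $\Phi$ is Lipschitz near $z$. A function in $\mathcal H_n$ is *piecewise linear* if $\mathbb R^n$ is a finite union of polyhedral cones on each of which it is linear.

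**Definition 2.1.** A Lipschitz function $f$ is *$N$-concave* on a convex set $U$ if every segment in $U$ can be divided into at most $N$ subsegments on each of which $f$ is concave. It is *piecewise concave near $d$* if it is $N$-concave on a ball around $d$ for some $N$. It is *piecewise concave* if it is $N$-concave on the whole space for some $N$.

Concave functions and piecewise linear functions in $\mathcal H_n$ are piecewise concave. Zangwill [23] used the same name for maxima of concave functions. Our definition involves only restrictions to lines.

**Lemma 2.2.** (a) A continuous pointwise limit of $N$-concave functions on a segment is $N$-concave.

(b) Let $f$ be Lipschitz and $N$-concave on a ball around $d$. Then $f'(d;\cdot)$ exists, belongs to $\mathcal H_n$ and is $N$-concave on $\mathbb R^n$. Moreover, for each $v$,

$$f(d+tv)\le f(d)+tf'(d;v)\quad\text{for all small }t>0. \tag{2.1}$$

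*Proof.* (a) Pass to a subsequence along which the division points converge. The limit function is concave on the open intervals between the limiting division points, and by continuity on their closures.

(b) The function $t\mapsto f(d+tv)$ is concave and Lipschitz on some interval $[0,\delta]$. This gives the existence of $f'(d;v)$ and (2.1). The functions $v\mapsto(f(d+tv)-f(d))/t$ have a common Lipschitz constant, and on any given segment they are $N$-concave for small $t$. Now apply (a). $\square$

The next lemma is the usual Lipschitz regularization by infimal convolution.

**Lemma 2.3.** Let $f\in\mathcal H_n$, and let $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be sublinear with $g(0)=0$ and $f\le g$. Then $f\le\sigma(C;\cdot)\le g$ for some nonempty compact convex set $C$. In particular, if $\Phi^-(z;\cdot)\in\mathcal H_n$, then:

(a) for every upper convexificator $\partial^*\Phi(z)$, the set $\operatorname{cl}\operatorname{co}\partial^*\Phi(z)$ contains a compact convex upper convexificator;

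(b) for every $d$ there is a compact convex upper convexificator $C$ with $\sigma(C;d)=\Phi^-(z;d)$.

*Proof.* Let $\Lambda$ be a Lipschitz constant of $f$ and put $\tilde g(d)=\inf_u\{g(u)+\Lambda\|d-u\|\}$. Then $f\le\tilde g\le\min\{g,\Lambda\|\cdot\|\}$. Thus $\tilde g$ is finite and sublinear, so it is the support function of a nonempty compact convex set. For (a), take $g=\sigma(\partial^*\Phi(z);\cdot)$. For (b), take $g=\Phi^-(z;\cdot)$ on the ray $\mathbb R_+d$ and $g=+\infty$ elsewhere. $\square$

*Definable* means definable in one fixed o-minimal expansion of the real field. The reader may read "semialgebraic". Finite Dini derivatives of definable functions are definable, and definable Lipschitz functions are directionally differentiable. We use the following consequences of cell decomposition [8].

- (D1) For a definable $f:\mathbb R^n\to\mathbb R$ there are finitely many connected open definable sets, the open cells, on which $f$ is $C^2$ and whose union has a Lebesgue null complement.
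- (D2) For a definable $Z\subseteq\mathbb R^n$ there is $N$ such that every line meets $Z$ in a union of at most $N$ points and intervals.
- (D3) An infinite definable set contains a $C^1$ arc with nonzero velocity.

We also need two classical results.

- *Klee's theorem* [17]. A compact convex set in $\mathbb R^n$, $n\ge2$, is a polytope if all its two-dimensional sections through some fixed interior point are polygons.
- *The Poincaré–Miranda theorem* [18]. A continuous map $F:[-1,1]^l\to\mathbb R^l$ has a zero if $\tau_jF_j(\tau)\le0$ whenever $|\tau_j|=1$.

**Lemma 2.4.** Let $f\in\mathcal H_n$ be definable or sublinear. The following are equivalent.

(a) $f$ is piecewise concave.

(b) There are no $d,v$ with $f(d+tv)>f(d)+tf'(d;v)$ for all $t\in(0,1]$.

(c) In the definable case, $\nabla^2f$ is negative semidefinite almost everywhere. In the sublinear case, $f$ is piecewise linear.

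Moreover, if $f$ is definable and both $f$ and $-f$ are piecewise concave, then $f$ is piecewise linear.

*Proof.* (a)$\Rightarrow$(b) follows from (2.1).

(b)$\Rightarrow$(c). Let $f$ be definable. If $\langle v,\nabla^2f(d)v\rangle>0$ at a point $d$ of an open cell, then $f$ is strictly convex on a short segment from $d$ in the direction $v$. After rescaling $v$, this contradicts (b).

Let $f$ be sublinear with Lipschitz constant $\Lambda$. The case $n=1$ is trivial. By (b) and convexity, $f$ is affine on an initial part of every ray. By compactness, it is piecewise affine on every segment. The same holds for $F=f+(\Lambda+1)\|\cdot\|_1$. Applying this to the sides of a square centered at $0$ shows that $F$ is piecewise linear on every plane through $0$. Hence all plane sections through $0$ of the convex body $\{F\le1\}$ are polygons. By Klee's theorem this body is a polytope, so $F$ and $f$ are piecewise linear.

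(c)$\Rightarrow$(a). Only the definable case needs proof. Let $Z$ be the complement of the union of the open cells, and take $N$ from (D2). By continuity, $\nabla^2f$ is negative semidefinite everywhere off $Z$. By Fubini's theorem, almost every line with a given direction meets $Z$ in a null set, hence in at most $N$ points. On such a line $f$ is $(N+1)$-concave. Every segment is a limit of translates lying on such lines, so Lemma 2.2(a) gives (a).

For the last assertion, (c) gives $\nabla^2f=0$ on the open cells. By homogeneity, $f$ is linear on each of them. By continuity, $f$ agrees at every point with one of finitely many distinct linear functions. The hyperplanes on which two of these agree divide $\mathbb R^n$ into open convex cones. On each such cone the selected function cannot change, by connectedness. $\square$

Piecewise concave inequalities need not have error bounds, even in the semialgebraic case. So the results below do not reduce to an error bound for the linearized system.

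**Example 2.5.** Put $g(x,y)=x^3+3(y-x^2)$ for $y\ge x^2$. For $y<x^2$ put $g(x,y)=(x+w)^2(x-2w)$, where $w=\sqrt{x^2-y}$. Above the parabola, $\nabla^2g=\operatorname{diag}(6x-6,0)$. Below it, with $u=x+w$,

$$\nabla g=(-3u^2,\,3u),\qquad\nabla^2g=-\frac3{2w}\,(2u,-1)^{\top}(2u,-1).$$

Thus, on $[-1,1]^2$, $g$ is Lipschitz and its Hessian is negative semidefinite almost everywhere. Let

$$\rho=[1-\max\{|x|,|y|\}]_+,\qquad G=\max\{-\rho,\min\{g,\rho\}\}.$$

Define $f(x,y,s)=sG(x/s,y/s)$ for $s>0$ and $f=0$ for $s\le0$. Then $f\in\mathcal H_3$ is semialgebraic. Since perspectives of concave functions are concave, Lemma 2.4 shows that $f$ is piecewise concave.

Near $(0,0,1)$, the conditions $f\le0$ and $x>0$ imply $4ys\le3x^2$. Hence, for small $\tau>0$, the distance from $(\tau,\tau^2,1)$ to $\{f\le0\}$ is at least a fixed positive multiple of $\tau^2$. However, $f(\tau,\tau^2,1)=\tau^3$.

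## 3 Constraint qualifications and exact Pareto optimality conditions

Fix $\bar z\in\Omega$. As in [1], let $\mathcal I_c=\{1,\dots,r\}$, $\mathcal J=\{1,\dots,q\}$, $\mathcal I_a=\{i\mid a_i(\bar z)=0\}$, and

$$\alpha=\{i\mid A_i(\bar z)=0<B_i(\bar z)\},\quad\beta=\{i\mid A_i(\bar z)=B_i(\bar z)=0\},\quad\gamma=\{i\mid B_i(\bar z)=0<A_i(\bar z)\}.$$

Put

$$Q=\{z\in\Omega\mid c(z)\le c(\bar z)\},\qquad Q^k=\{z\in\Omega\mid c_i(z)\le c_i(\bar z)\text{ for }i\ne k\}.$$

The point $\bar z$ is *Pareto optimal* if $c=c(\bar z)$ on $Q$, and *locally Pareto optimal* if this holds on $Q$ near $\bar z$. Consider the families

$$\mathcal G=\{c_k\ (k\in\mathcal I_c),\ a_i\ (i\in\mathcal I_a)\},\qquad\mathcal E=\{b_j\ (j\in\mathcal J),\ A_i\ (i\in\alpha),\ B_i\ (i\in\gamma)\}.$$

The linearizing cone $\mathcal L(Q,\bar z)$ of [1] is the set of $d$ such that $\Phi^-(\bar z;d)\le0$ for all $\Phi$ in $\mathcal G$, $\mathcal E$, $-\mathcal E$ and $\{-A_i,-B_i\mid i\in\beta\}$. Its subcone $\mathcal L_{MOMPEC}(Q,\bar z)$ is obtained by also requiring, for each $i\in\beta$, that $A_i^-(\bar z;d)\le0$ or $B_i^-(\bar z;d)\le0$. We treat the two cones together, with the following conventions.

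| Case | Cone $L$ | Inequality type functions | Equality type functions |
|---|---|---|---|
| S | $\mathcal L(Q,\bar z)$ | $\mathcal G$ and $-A_i,-B_i$ $(i\in\beta)$ | $\mathcal E$ |
| M | $\mathcal L_{MOMPEC}(Q,\bar z)$ | $\mathcal G$ | $\mathcal E$ and $A_i,B_i$ $(i\in\beta)$ |

**Definition 3.1** ([1]). In Case S, the generalized Guignard (GG-CQ), generalized Abadie (GA-CQ) and Zangwill (Z-CQ) constraint qualifications are, respectively,

$$L\subseteq\bigcap_k\operatorname{cl}\operatorname{co}\mathcal T(Q^k,\bar z),\qquad L\subseteq\bigcap_k\mathcal T(Q^k,\bar z),\qquad L\subseteq\operatorname{cl}\mathcal D(Q,\bar z).$$

In Case M the same inclusions carry the prefix MOMPEC. In each case the Zangwill condition is the strongest one considered in [1].

**Definition 3.2.** Given upper convexificators, a *multiplier* is a nonnegative vector $(\lambda,\mu)$ with $\lambda^A_\gamma=\mu^A_\gamma=0$, $\lambda^B_\alpha=\mu^B_\alpha=0$ and

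$$\begin{aligned}0\in\operatorname{cl}\Big(&\sum_{k\in\mathcal I_c}\lambda_k^c\operatorname{co}\partial^*c_k(\bar z)+\sum_{i\in\mathcal I_a}\lambda_i^a\operatorname{co}\partial^*a_i(\bar z)\\&+\sum_{j\in\mathcal J}\big[\lambda_j^b\operatorname{co}\partial^*b_j(\bar z)+\mu_j^b\operatorname{co}\partial^*(-b_j)(\bar z)\big]\\&+\sum_{i=1}^m\big[\lambda_i^A\operatorname{co}\partial^*A_i(\bar z)+\mu_i^A\operatorname{co}\partial^*(-A_i)(\bar z)\big]\\&+\sum_{i=1}^m\big[\lambda_i^B\operatorname{co}\partial^*B_i(\bar z)+\mu_i^B\operatorname{co}\partial^*(-B_i)(\bar z)\big]\Big).\end{aligned} \tag{3.1}$$

Terms with a zero coefficient are omitted. A multiplier is *reduced* if $\lambda_j^b\mu_j^b=\lambda_i^A\mu_i^A=\lambda_i^B\mu_i^B=0$ for all $i,j$. A reduced multiplier is

(i) an *S-multiplier* if $\lambda_i^A=\lambda_i^B=0$ for all $i\in\beta$;

(ii) an *$M_\theta$-multiplier*, for a given $\theta\in[0,1]^\beta$, if for each $i\in\beta$ either $\lambda_i^A=\lambda_i^B=0$, or

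$$\mu_i^A=\mu_i^B=0\quad\text{and}\quad(\lambda_i^A,\lambda_i^B)\in\mathbb R_+(\theta_i,1-\theta_i).$$

**Remark 3.3.** In [1], $\bar z$ is called GPW-stationary if there is a multiplier with all $\lambda_k^c>0$. It is GPA-stationary if in addition $\lambda_i^A\lambda_i^B=0$ on $\beta$, and GPS-stationary if $\lambda_i^A=\lambda_i^B=0$ on $\beta$. Reducedness is not required there. For $\theta\in\{0,1\}^\beta$, condition (ii) implies the GPA sign condition. It says that the net multipliers $\mu_i^A-\lambda_i^A$ and $\mu_i^B-\lambda_i^B$ are both nonnegative, or that one of them, prescribed in advance, vanishes. This refines M-stationarity. Refinements of this kind for smooth scalar problems are due to [5, 15].

The following example adapts the familiar tangency between a plane and a circular cone. It disproves Theorems 3.8 and 3.10 of [1].

**Example 3.4.** In $\mathbb R^4$, take

$$c_1=-z_2,\qquad c_2=\sqrt{z_1^2+z_2^2}-z_1,\qquad A=z_3,\qquad B=z_4,\qquad\bar z=0.$$

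Then $Q=\{z\mid z_1,z_3,z_4\ge0,\ z_2=0,\ z_3z_4=0\}$ and $c=0$ on $Q$, so $\bar z$ is Pareto optimal. Since $\mathcal L(Q,0)=\operatorname{co}Q$ and $Q\subseteq\mathcal T(Q^k,0)$, the GG-CQ and the MOMPEC-GG-CQ hold. The function $c_2$ is sublinear and the others are linear. Thus all hypotheses of the two theorems are satisfied.

Take the convex subdifferentials as convexificators. They are compact, so the closure in (3.1) has no effect. The first two coordinates of (3.1) give $\lambda_2^c(u-1)=0$ and $\lambda_2^cw=\lambda_1^c$ for some $(u,w)$ with $u^2+w^2\le1$. Hence $\lambda_1^c=0$, and $\bar z$ is not even GPW-stationary.

We replace sublinearity by the following hypotheses.

**(H1)** For each inequality type function $\Phi$, the function $\Phi^-(\bar z;\cdot)$ belongs to $\mathcal H_n$ and is piecewise concave near every $d\in L\setminus\{0\}$ with $\Phi^-(\bar z;d)=0$.

**(H2)** Each equality type function is directionally differentiable at $\bar z$, with a piecewise linear derivative.

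In [1], both $\Phi^-(\bar z;\cdot)$ and $(-\Phi)^-(\bar z;\cdot)$ are sublinear for every equality type $\Phi$. For finite derivatives this gives

$$\Phi^-(\bar z;d)\le\Phi^+(\bar z;d)\le-\Phi^+(\bar z;-d)\le-\Phi^-(\bar z;-d)\le\Phi^-(\bar z;d),$$

so $\Phi'(\bar z;\cdot)$ exists and is linear. Thus (H2) is weaker than the corresponding assumption there.

The key step is a Farkas lemma without a closedness assumption. Its proof is in the spirit of facial reduction [6] and repeated linearization [11]. Inequality (2.1) is what allows the hypothesis to pass to each new linearization.

**Proposition 3.5.** Let $I$ be finite and $k\in I$. For $i\in I$, let $f_i\in\mathcal H_n$ and let $C_i$ be nonempty, compact and convex with $f_i\le\sigma(C_i;\cdot)$. Put $X=\{d\mid f_i(d)\le0,\ i\in I\}$. Assume that $f_k=0$ on $X$, and that each $f_i$ is piecewise concave near every $d\in X\setminus\{0\}$ with $f_i(d)=0$. Then

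$$0\in\sum_{i\in I}\lambda_iC_i\quad\text{for some }\lambda\ge0\text{ with }\lambda_k>0.$$

*Proof.* We use induction on the dimension of $V=\operatorname{span}\bigcup_iC_i$. Let $W=\bigcup_{\lambda\ge0}\sum_i\lambda_iC_i$, a convex cone in $V$.

Suppose that $W=V$, as is the case when $\dim V=0$. Take $\xi\in C_k$. Then $-\xi\in\sum_i\lambda_iC_i$ for some $\lambda\ge0$, and so $0\in(1+\lambda_k)C_k+\sum_{i\ne k}\lambda_iC_i$.

Suppose that $W\ne V$. Then $0$ is not interior to $W$ relative to $V$, so there is $d\in V\setminus\{0\}$ with $\langle\xi,d\rangle\le0$ on $W$. Thus $f_i(d)\le\sigma(C_i;d)\le0$ for all $i$, and $d\in X$. The set $I'=\{i\mid f_i(d)=0\}$ therefore contains $k$. For $i\in I'$ we have $\sigma(C_i;d)=0$, and we put

$$g_i=f_i'(d;\cdot),\qquad C_i'=\{\xi\in C_i\mid\langle\xi,d\rangle=0\}\ne\emptyset.$$

By Lemma 2.2, $g_i$ belongs to $\mathcal H_n$ and is piecewise concave. The directional derivative of $\sigma(C_i;\cdot)$ at $d$ is $\sigma(C_i';\cdot)$. Since $f_i\le\sigma(C_i;\cdot)$ with equality at $d$, we get $g_i\le\sigma(C_i';\cdot)$.

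Let $v$ satisfy $g_i(v)\le0$ for all $i\in I'$, and let $t>0$ be small. By (2.1), $f_i(d+tv)\le tg_i(v)\le0$ for $i\in I'$. By continuity, $f_i(d+tv)<0$ for $i\notin I'$. Hence $d+tv\in X$, and

$$0=f_k(d+tv)\le tg_k(v)\le0.$$

So $g_k(v)=0$, and the family $(g_i,C_i')_{i\in I'}$ satisfies the hypotheses of the proposition. The sets $C_i'$ lie in $V\cap d^\perp$, which has smaller dimension than $V$. The induction hypothesis and the inclusions $C_i'\subseteq C_i$ finish the proof. $\square$

The second step selects one sign for each equality. The Poincaré–Miranda theorem was applied to smooth complementarity constraints in [15], and a version of it to quasidifferentiable equalities in [7].

**Proposition 3.6.** Let $I,J$ be finite, and let $C_0$, $C_i$ $(i\in I)$ and $D_j^{\pm1}$ $(j\in J)$ be nonempty compact convex sets. Let $h_j$ be continuous functions with $\pm h_j\le\sigma(D_j^{\pm1};\cdot)$. Put

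$$\Pi(d)=\sum_{i\in I}[\sigma(C_i;d)]_++\sum_{j\in J}|h_j(d)|,$$

and suppose that, for some $M\ge0$,

$$\sigma(C_0;d)+M\,\Pi(d)\ge0\quad\text{for all }d\in\mathbb R^n. \tag{3.2}$$

Then there are $e\in\{-1,1\}^J$ and $\lambda_i,\nu_j\in[0,M]$ with

$$0\in C_0+\sum_{i\in I}\lambda_iC_i+\sum_{j\in J}\nu_jD_j^{e_j}. \tag{3.3}$$

*Proof.* Consider the convex function

$$G(d,y)=\sigma(C_0;d)+M\sum_{i\in I}[\sigma(C_i;d)]_++M\|y\|_1.$$

Assume that the conclusion fails. Then for every $e$ the compact convex set $C_0+\sum_i[0,M]C_i+\sum_j[0,M]D_j^{e_j}$ omits $0$, so its support function is negative at some $d^e$. With $y_j^e=e_j[\sigma(D_j^{e_j};d^e)]_+$, this says that $G(d^e,y^e)<0$. If $J=\emptyset$, this already contradicts (3.2).

Otherwise, for $\tau\in[-1,1]^J$ put

$$w_e(\tau)=\prod_{j\in J}\frac{1+e_j\tau_j}2,\qquad(d(\tau),y(\tau))=\sum_ew_e(\tau)(d^e,y^e).$$

The weights are nonnegative and sum to $1$, so $G(d(\tau),y(\tau))<0$. If $|\tau_j|=1$, only vectors $e$ with $e_j=\tau_j$ have nonzero weight. Therefore

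$$\tau_jh_j(d(\tau))\le\sigma(D_j^{\tau_j};d(\tau))\le\sum_ew_e(\tau)\,\sigma(D_j^{e_j};d^e)\le\tau_jy_j(\tau).$$

By the Poincaré–Miranda theorem, $h(d(\tau))=y(\tau)$ for some $\tau$. At $d=d(\tau)$ the left side of (3.2) equals $G(d(\tau),y(\tau))<0$, a contradiction. $\square$

We can now characterize the absence of linearized descent directions.

**Theorem 3.7.** In Case S or Case M, assume (H1) and (H2), and let $\emptyset\ne K\subseteq\mathcal I_c$. The following are equivalent.

(i) $c_k^-(\bar z;d)=0$ for all $k\in K$ and $d\in L$.

(ii) For every choice of upper convexificators there is a multiplier with $\lambda_k^c\ge1$ for all $k\in K$, which can be taken to be an S-multiplier in Case S, and an $M_\theta$-multiplier for any prescribed $\theta\in[0,1]^\beta$ in Case M.

*Proof.* (i)$\Rightarrow$(ii). Fix the convexificators and, in Case M, the vector $\theta$. By Lemma 2.3(a), choose a compact convex upper convexificator $C(\Phi)\subseteq\operatorname{cl}\operatorname{co}\partial^*\Phi(\bar z)$ for each inequality type function, each equality type function and the negative of the latter.

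List the inequality type functions as $\Phi_i$, $i\in I$, with $\Phi_k=c_k$ for $k\in\mathcal I_c$. Put $f_i=\Phi_i^-(\bar z;\cdot)$ and $C_i=C(\Phi_i)$. Form the triples $(h_j,D_j^1,D_j^{-1})$, $j\in J$, as follows. Each $\Phi\in\mathcal E$ contributes $(\Phi'(\bar z;\cdot),C(\Phi),C(-\Phi))$. In Case M we use the standard reformulation of complementarity by a minimum, and each $i\in\beta$ contributes

$$\begin{gathered}h=\min\{A_i'(\bar z;\cdot),B_i'(\bar z;\cdot)\},\\ D^1=\theta_iC(A_i)+(1-\theta_i)C(B_i),\qquad D^{-1}=\operatorname{co}\big(C(-A_i)\cup C(-B_i)\big).\end{gathered}$$

All $h_j$ are piecewise linear. A minimum does not exceed a convex combination, and the negative of a minimum is the maximum of the negatives. Hence $\pm h_j\le\sigma(D_j^{\pm1};\cdot)$. In both cases,

$$L=\{d\mid f_i(d)\le0\ (i\in I),\ h_j(d)=0\ (j\in J)\}.$$

Cover $\mathbb R^n$ by finitely many polyhedral cones on each of which all $h_j$ are linear. Let $P=\{d\mid u_l(d)\le0\text{ for all }l\}$ be one of them, with finitely many linear functions $u_l$. Let $\ell_j$ be a linear function equal to $h_j$ on $P$.

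Fix $k\in K$ and apply Proposition 3.5 to the functions $f_i$, $\pm\ell_j$ and $u_l$, attaching to each $\pm\ell_j$ and $u_l$ its gradient. Here $X=L\cap P$, so the hypotheses follow from (i) and (H1). Normalize $\lambda_k=1$ and evaluate support functions at $d\in P$. Since $u_l(d)\le0$ and $\ell_j(d)=h_j(d)$, we obtain a constant $M_{k,P}\ge0$ with

$$\sigma(C_k;d)+M_{k,P}\,\Pi(d)\ge0\quad\text{for all }d\in P.$$

Consequently (3.2) holds with $C_0=\sum_{k\in K}C_k$ and $M=\sum_{k\in K}\max_PM_{k,P}$. Proposition 3.6 gives (3.3).

We read off the multiplier from (3.3). For $k\in K$, the set $C(c_k)$ has total coefficient $1+\lambda_k\ge1$. For $\Phi\in\mathcal E$, only one of $C(\Phi)$ and $C(-\Phi)$ occurs. For $i\in\beta$ in Case S, only $C(-A_i)$ and $C(-B_i)$ occur. For $i\in\beta$ in Case M, let $j$ be the corresponding index.

- If $e_j=1$, then $(\lambda_i^A,\lambda_i^B)=\nu_j(\theta_i,1-\theta_i)$ and $\mu_i^A=\mu_i^B=0$.
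- If $e_j=-1$, then $\lambda_i^A=\lambda_i^B=0$, and $\mu_i^A,\mu_i^B\ge0$ have sum $\nu_j$.

Since $C(\Phi)\subseteq\operatorname{cl}\operatorname{co}\partial^*\Phi(\bar z)$, the inclusion (3.1) follows. This proves (ii), with all components of the multiplier at most $1+M$.

(ii)$\Rightarrow$(i). Let $d\in L$. By Lemma 2.3(b), choose convexificators with $\sigma(\partial^*\Phi(\bar z);d)=\Phi^-(\bar z;d)$ for all functions considered above. For any other function, whose coefficient is zero anyway, take $\mathbb R^n$. In Case M, put $\theta_i=1$ if $A_i'(\bar z;d)=0$. Otherwise $B_i'(\bar z;d)=0$, and we put $\theta_i=0$.

For the multiplier given by (ii), every term of (3.1) has a nonpositive support function at $d$. The sum of these support functions is nonnegative by (3.1), so each vanishes. In particular, $\lambda_k^cc_k^-(\bar z;d)=0$ for $k\in K$. $\square$

The following theorem is our main result.

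**Theorem 3.8.** Let $\bar z$ be a locally Pareto optimal solution of (1.1), and let the objectives be Lipschitz near $\bar z$. In Case S or Case M, assume (H1) and (H2). Let $K\subseteq\mathcal I_c$ be nonempty, and suppose that each $k\in K$ satisfies one of the following conditions:

(a) $c_k'(\bar z;\cdot)$ exists and is concave, and $L\subseteq\operatorname{cl}\operatorname{co}\mathcal T(Q^k,\bar z)$;

(b) $c_k'(\bar z;\cdot)$ exists, and $L\subseteq\mathcal T(Q^k,\bar z)$;

(c) $L\subseteq\operatorname{cl}\mathcal A(Q^k,\bar z)$.

Then, for every choice of upper convexificators, there is an S-multiplier in Case S, and an $M_\theta$-multiplier for every $\theta\in[0,1]^\beta$ in Case M, with $\lambda_k^c\ge1$ for all $k\in K$. In particular, if $K=\mathcal I_c$, then $\bar z$ is GPS-stationary in Case S and GPA-stationary in Case M.

*Proof.* Let $k\in K$. By Theorem 3.7 and the definition of $L$, it suffices to show that $c_k^-(\bar z;\cdot)\ge0$ on $L$. Local Pareto optimality gives $c_k(z)\ge c_k(\bar z)$ for all $z\in Q^k$ near $\bar z$.

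For (a) and (b) we argue as in [1, Proposition 3.7]. If $\bar z+\tau_\nu d_\nu\in Q^k$ with $\tau_\nu\downarrow0$ and $d_\nu\to d$, the Lipschitz property gives

$$c_k'(\bar z;d)=\lim_\nu\frac{c_k(\bar z+\tau_\nu d_\nu)-c_k(\bar z)}{\tau_\nu}\ge0.$$

This settles (b). Under (a), the set $\{d\mid c_k'(\bar z;d)\ge0\}$ is closed and convex, so it contains $\operatorname{cl}\operatorname{co}\mathcal T(Q^k,\bar z)$.

For (c), let $d\in\mathcal A(Q^k,\bar z)$ be attained along $x(\tau)$. The Lipschitz property gives

$$c_k^-(\bar z;d)=\liminf_{\tau\downarrow0}\frac{c_k(x(\tau))-c_k(\bar z)}\tau\ge0.$$

By continuity of $c_k^-(\bar z;\cdot)$, this extends to $\operatorname{cl}\mathcal A(Q^k,\bar z)$. $\square$

Thus, under (H1) and (H2), Lipschitz directionally differentiable objectives all receive positive multipliers under the GA-CQ in Case S, and under the MOMPEC-GA-CQ in Case M. If their derivatives are concave, the corresponding Guignard conditions suffice.

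**Remark 3.9.** Suppose that the derivatives in (H1) and (H2) are only required to belong to $\mathcal H_n$. Then, for each $\varepsilon>0$, Theorem 3.8 remains true with the vector $0$ in (3.1) replaced by some vector of norm at most $\varepsilon$.

Indeed, the proof of Theorem 3.8 still gives Theorem 3.7(i). Let $C_0$ be the sum of $\sum_{k\in K}C_k$ and the closed ball of radius $\varepsilon$ about $0$. If $\|d\|=1$ and $\Pi(d)=0$, then $d\in L$ and $\sigma(C_0;d)\ge\varepsilon$. By compactness of the sphere, (3.2) holds for large $M$, and Proposition 3.6 applies. For finite derivatives, this approximate rule holds under the hypotheses of [1, Theorems 3.8 and 3.10], with $K$ consisting of the objective whose derivative is linear.

For definable derivatives the hypothesis can be tested by Hessians, and the conclusion becomes uniform.

**Theorem 3.10.** Assume (H2). Suppose that the Dini derivatives of the inequality type functions belong to $\mathcal H_n$, are definable, and have negative semidefinite Hessians almost everywhere. Then (H1) holds. Moreover, whenever Theorem 3.7(i) holds, in particular under the assumptions of Theorem 3.8, the multipliers can be bounded by a constant independent of the convexificators and of $\theta$.

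*Proof.* We use the notation from the proof of Theorem 3.7. By Lemma 2.4 all $f_i$ are piecewise concave, which gives (H1). Put

$$\pi(d)=\max\{0,\ f_i(d)\ (i\in I),\ |h_j(d)|\ (j\in J)\}.$$

This function depends neither on the convexificators nor on $\theta$, and $\pi\le\Pi$. Fix $k\in K$, let $R$ bound $|f_k|$ and $\pi$ on $[-1,1]^n$, and put

$$E=\{(d,u,w)\mid d\in[-1,1]^n,\ f_k(d)\le u\le R,\ \pi(d)\le w\le R\}.$$

This compact definable set is described by finitely many inequalities $g_l\le0$ with $g_l$ Lipschitz and piecewise concave.

The extreme points of $\operatorname{co}E$ lie in $E$. By Carathéodory's theorem they form a definable set. Suppose that this set is infinite. By (D3) it contains a $C^1$ arc that passes, at an interior parameter value, through a point $x$ with velocity $y\ne0$. If $g_l(x)=0$, the Lipschitz property gives $g_l'(x;\pm y)\le0$, and (2.1) gives $g_l(x\pm ty)\le0$ for small $t>0$. The other inequalities persist by continuity. Hence $x\pm ty\in E$, which contradicts the extremality of $x$.

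So there are finitely many extreme points $(d,u,w)$. At each of them either $w>0$, or $w=0$, in which case $d\in L$ and $u\ge f_k(d)=0$. Hence there is $M_k\ge0$ with $u+M_kw\ge0$ at all extreme points, and therefore on $E$. By homogeneity, $f_k+M_k\pi\ge0$ on $\mathbb R^n$.

It follows that (3.2) holds with $C_0=\sum_{k\in K}C_k$ and $M=\sum_{k\in K}M_k$, for all convexificators and all $\theta$. The resulting multipliers are bounded by $1+M$. $\square$

It remains to show that the function classes are sharp. A *copy* of $f\in\mathcal H_n$ is a function

$$\varphi(s,t)=f(sd+tv)-\ell(s,t)$$

on $\mathbb R^2$, where $d,v\in\mathbb R^n$ and $\ell$ is linear. Copies of concave, piecewise concave or piecewise linear functions have the same property. Consider the following problems at $\bar z=0$, each with the linear constraints $0\le t\le s$.

| Problem | Objective | Additional constraint | Case |
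|---|---|---|---|
| (P1) | $(-t,\varphi)$ | none | S or M |
| (P2) | $-t$ | $\varphi\le0$ | S or M |
| (P3) | $-t$ | equilibrium pair $(A,B)=(-\varphi,s)$ | S |
| (P4) | $-t$ | $\varphi=0$ | S or M |
| (P5) | $-t$ | equilibrium pair $(A,B)=(\varphi,s)$ | M |

**Theorem 3.11.** Let $f\in\mathcal H_n$ be definable or sublinear.

(i) If $f$ is not piecewise concave, it has a copy $\varphi$ with the following property. In each of (P1)–(P3), the origin is Pareto optimal and the Zangwill condition holds, but the conclusion of Theorem 3.8 with $K=\{1\}$ fails for some compact convex upper convexificators.

(ii) If $f$ is not piecewise linear, the same is true for (P4) and (P5).

(iii) If $f$ is not concave, it has a copy $\varphi$ such that the origin solves

$$\min\ \varphi(s,t)\quad\text{s.t. } s\ge0,\ t\ge0,\ st\le0$$

and satisfies the GG-CQ, but is not GPW-stationary for some compact convex upper convexificators. Here the three constraints are regarded as ordinary inequalities.

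*Proof.* We prove (i) and (ii) together. Apply Lemma 2.4 to $f$, or, in the definable case of (ii), to one of $f$ and $-f$. It gives $d,v$ such that the copy

$$\varphi(s,t)=f(sd+tv)-sf(d)-tf'(d;v)$$

is nonzero whenever $0<t\le s$. In (i) it is positive there. Moreover, $\varphi$ vanishes on $\Gamma=\{(s,0)\mid s\ge0\}$, and $\varphi(1,t)=o(t)$ as $t\downarrow0$.

All data are positively homogeneous, so they coincide with their directional derivatives at $0$. In each problem under consideration we therefore have $Q=L=\Gamma$, and the objectives vanish on $\Gamma$. Hence the origin is Pareto optimal and $L=\mathcal D(Q,0)$.

For $t>0$ put

$$\omega(t)=\sup_{0<\tau\le t}\frac{|\varphi(1,\tau)|}\tau,\qquad\psi(t)=\int_0^{2t}\omega(\tau)\,d\tau,$$

and let $\psi(0)=0$. The function $\omega$ is bounded and nondecreasing, and it tends to $0$ as $t\downarrow0$. Hence $\psi$ is convex and

$$|\varphi(1,t)|\le t\,\omega(t)\le\psi(t)\le2t\,\omega(2t)=o(t).$$

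Let $g(s,t)=s\psi(t/s)$ for $0\le t\le s$ with $s>0$. Put $g(0,0)=0$ and $g=+\infty$ elsewhere. Then $g$ is sublinear and $|\varphi|\le g$. Lemma 2.3 gives a compact convex set $C$ with $|\varphi|\le\sigma(C;\cdot)\le g$. Use $C$ as the upper convexificator of both $\varphi$ and $-\varphi$, and use gradients for the linear functions.

Consider any multiplier, with $\lambda^B=0$ in (P3) and (P5). Evaluate support functions in (3.1) at $(1,t)$, where $0<t\le1$. The linear constraints contribute nonpositive terms, so

$$0\le-\lambda_1^ct+\kappa\,\psi(t)$$

with a constant $\kappa$ independent of $t$. Dividing by $t$ and letting $t\downarrow0$ gives $\lambda_1^c=0$. S-multipliers, and $M_\theta$-multipliers with $\theta=1$, have $\lambda^B=0$. This proves (i) and (ii).

(iii) Since $f$ is positively homogeneous and not concave, $f(d+v)<f(d)+f(v)$ for some $d,v$. Put

$$\varphi(s,t)=f(sd+tv)-sf(d)-tf(v).$$

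Then $\varphi$ vanishes on the feasible set $\Omega$, which is the union of the two nonnegative half-axes, and $\varphi(1,1)<0$. The GG-CQ holds because $Q^1=\Omega$ and $L\subseteq\mathbb R^2_+=\operatorname{co}\mathcal T(\Omega,0)$. By Lemma 2.3(b), choose a convexificator of $\varphi$ whose support function at $(1,1)$ equals $\varphi(1,1)$. Use gradients for the constraints. Evaluating (3.1) at $(1,1)$ gives $0\le\lambda_1^c\varphi(1,1)$, so $\lambda_1^c=0$. $\square$

## 4 Conclusion

Abadie type conditions give exact multipliers for MOMPEC, with all objective multipliers positive and for all upper convexificators, when the objectives are Lipschitz and directionally differentiable, the inequality type derivatives are piecewise concave, and the equality type derivatives are piecewise linear. Guignard type conditions do the same when the derivatives of the objectives are also concave. For locally Lipschitz data this covers the Clarke and Michel–Penot subdifferentials, which are upper convexificators.

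By Theorem 3.11, no further definable or sublinear function can be added, together with its copies, to any of the three classes. In particular, the only sublinear derivatives that can be admitted in this way are the polyhedral ones, whereas every concave derivative is admissible for the objectives and the inequality constraints. We do not claim maximality among functions that are neither definable nor sublinear.
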